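\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Fast Decoding of Almost All Outcomes of Any Near-Optimal $d$-Union-Free Code for Large $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-union-free code identifies any set of at most $d$ defectives among $n$ samples by $t$ non-adaptive tests. Decoding such a code by brute force takes $O(tn^d)$ operations, and fast decoders have been known only for codes with additional structure. We show that for codes of near-optimal length no additional structure is needed to decode almost all outcomes. Let $d$ be sufficiently large and fixed. We give a randomized algorithm that applies to every $d$-union-free code with $t\le d^2\exp((\ln d)^{1/10})\log_2 n$, and thus to every code of minimal length. It makes $O(tn\log n)$ operations, uses no preprocessing and never returns a wrong set. It finds a uniformly random set of $d$ defectives with probability at least $1-e^{-d/\ln d}$. We also prove that no algorithm with running time $f(d)n^{O(1)}$ decodes all outcomes of all these codes, unless the parameterized clique problem has a randomized fixed-parameter algorithm.
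\end{abstract}

\section{Introduction}\label{sec::intro}
The group testing problem goes back to the work of Dorfman~\cite{dorfman}. There are $n$ samples, and a few of them are defective. A test is applied to a subset of the samples and tells whether this subset contains a defective one. The task is to identify all defectives with a small number $t$ of tests.

We study \textit{non-adaptive} testing, where the whole collection of tests is fixed in advance. We also require the \textit{combinatorial} guarantee: the results must determine every set of at most $d$ defectives. Other models are surveyed in~\cite{duhwang,survey}.

Kautz and Singleton~\cite{ks} introduced the two basic families of codes for this setting. \textit{Union-free codes} are exactly the designs with the combinatorial guarantee, but their definition suggests no decoder except a search through all candidate sets, which costs $O(tn^d)$ operations. \textit{Disjunctive codes} satisfy a stronger condition and are decoded with $O(tn)$ operations.

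Several recent papers look for intermediate conditions that keep the decoding fast. Fan et al.~\cite{fan} proposed strongly separable matrices. Vorobyev~\cite{vorobyev} defined union-free codes with fast decoding (UFFD codes), in which every outcome covers at most $n^{1/d}$ columns. Goshkoder, Polyanskii and Vorobyev~\cite{gpv} bounded the rate of such codes for $d\ge3$. They also pointed out that it is unknown whether general union-free codes admit a decoder that is more efficient than brute force. Special constructions with sublinear decoding time are given in~\cite{inr,cn}. For random sets of defectives, the decoder of disjunctive codes is known to succeed on designs built from suitable error-correcting codes~\cite{mazumdar,barg,inan}. All these results depend on how the code is constructed, or on a property other than being union-free. They do not apply to the shortest union-free codes, whose structure is unknown.

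In this paper we take the code as it is given and add no tests. We prove that, for large $d$, one algorithm decodes almost all outcomes of \textit{every} $d$-union-free code with
$$
t\le d^2\exp\big((\ln d)^{1/10}\big)\log_2 n
$$
in time $O(tn\log n)$, where the constant depends on $d$. The shortest codes have $t=O(d^2\log n)$, so they are included. The decoder of~\cite{vorobyev} does not suffice here, since a typical outcome of such a code can cover a constant fraction of all columns. Our main contribution is a filter that reduces this list to a size depending only on $d$. We complement it with a reduction from the clique problem, which shows that, under a standard assumption, the words ``almost all'' cannot be removed.

Section~\ref{sec::notation} contains definitions and known facts. In Section~\ref{sec::main} we state the main theorem and describe the decoder, and in Section~\ref{sec::proof} we analyze it. Worst-case decoding is treated in Section~\ref{sec::worst}. Open questions are collected in Section~\ref{sec::conclusion}.

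\section{Preliminaries}\label{sec::notation}
We write $[n]=\{1,\ldots,n\}$, $\log=\log_2$ and $L=\log n$. The constants in $O_d(\cdot)$ and $\Omega_d(\cdot)$ depend only on $d$.

A design is a binary $t\times n$ matrix $C$, whose rows are tests and whose columns are samples. We identify a column with the set of rows in which it has ones. The \textit{outcome} of a set $D$ of columns is $r=\bigcup_{A\in D}A$, and $Z=[t]\setminus r$ is the set of negative tests. The outcome \textit{covers} a column $B$ if $B\subset r$.

\begin{definition}
A matrix is a $d$-union-free code if distinct sets of at most $d$ columns have distinct outcomes. It is a $d$-disjunctive code if no column is contained in the union of at most $d$ other columns.
\end{definition}

\begin{proposition}[\cite{ks}]\label{pr::ks}
Every $d$-disjunctive code is $d$-union-free, and every $d$-union-free code is $(d-1)$-disjunctive.
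\end{proposition}

For fixed $d$ and large $n$, the minimal length of a code from either family is $O(d^2L)$~\cite{drr} and $\Omega(d^2L/\log d)$~\cite{dr,ruszinko,furedi}. Put
$$
\ell=(\ln d)^{1/10}.
$$

\begin{definition}
A $d$-union-free code is near-optimal if $t\le e^{\ell}d^2L$.
\end{definition}

The factor $e^\ell$ grows faster than any power of $\log d$.

We use the Chernoff bounds and McDiarmid's inequality~\cite{mcdiarmid}. The latter says that if a function $\tau$ of at most $d$ independent variables changes by at most $1$ when one variable is changed, then $\Pr(\tau\le\Ex\tau-y)\le e^{-2y^2/d}$ for $y\ge0$. We also use the estimate
\begin{equation}\label{eq::separate}
\frac1{s+1}\Big(1-\frac1{s+1}\Big)^{s}\ge\frac1{3(s+1)}.
\end{equation}

The decoder of~\cite{vorobyev} finds the covered columns and searches through their subsets. The next example shows that this list can be very long for most outcomes of a short code.

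\begin{proposition}\label{pr::example}
For $d\ge2$ and large $n$ there is a $d$-union-free code with $t=O(d^2L)$ in which the outcomes of at least a fraction $1-2/d^2$ of all $d$-sets cover $\Omega_d(n)$ columns.
\end{proposition}
\begin{proof}
Let $J=d^4$. Take between $200d^2L$ and $201d^2L$ rows and label them by the vectors $y\in[2d]^J$, using all labels equally often. Let $K_j$ consist of the rows with $y_j=1$.

A column of the first type has an index $j\in[J]$. It is the union of $K_j$ and its own column of a $d$-disjunctive code, which is placed in $O(d^2L)$ separate rows. A column of the second type has a set $S\subset[J]$ of $d$ indices. It contains each row of $\bigcup_{j\in S}K_j$ independently with probability $1/(d+1)$. Let $\lceil n/d^3\rceil$ columns be of the second type, and distribute the indices and the sets $S$ as evenly as possible.

The outcome of a set $D$, $|D|\le d$, determines its members of the first type. Let there be $d-s$ of them. If $s=0$, then $D$ is determined. Otherwise, consider a column $B\notin D$ of the second type. At least $s$ of its indices are not used by the members of the first type. Among the labelled rows, a fraction at least
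$$
\Big(1-\frac1{2d}\Big)^d\Big(1-\Big(1-\frac1{2d}\Big)^s\Big)\ge\frac{s}{8d}
$$
lies in a set $K_j$ with one of these $s$ indices and in no set $K_j$ with a used index. By~\eqref{eq::separate}, $B$ is covered with probability at most $n^{-5s}$. There are at most $2^Jn^{s+1}$ choices of the used indices, the members of the second type and $B$. So with high probability no such $B$ is ever covered, and the code is $d$-union-free.

At least a fraction $1-2/d^2$ of the $d$-sets consist of columns of the first type with distinct indices. Such a set covers all columns of the second type that have these $d$ indices.
\end{proof}

\section{Fast Decoding of Near-Optimal Codes}\label{sec::main}
Our main result is the following.

\begin{theorem}\label{th::main}
There exist a constant $d_0$ and a randomized algorithm with the following properties. Let $d\ge d_0$, and let $C$ be any near-optimal $d$-union-free code of size $t\times n$. Given $d$, $C$ and the outcome of a set $D$, $|D|\le d$, the algorithm makes $O_d(tn\log n)$ operations and either outputs $D$ or reports a failure. It never fails if $|D|<d$. If $D$ is a uniformly random $d$-set, it fails with probability at most $e^{-d/\ln d}$.
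\end{theorem}

If the samples are assigned to the columns by a random permutation, the same bound holds for each fixed set of defectives. After a failure one can still use brute force, so the combinatorial guarantee is kept.

The idea of the decoder can be seen in Proposition~\ref{pr::example}. There the false candidates hide inside a few sets $K_j$, each of which is shared by many columns. We show that essentially this is the only way to produce false candidates. The decoder finds the shared sets that are almost contained in $r$, and removes their union $\hat U$ from each candidate. What remains of a false candidate can usually be covered by far fewer than $d$ other columns. What remains of a defective column usually cannot.

Until the end of Section~\ref{sec::proof} we assume that $d$ is sufficiently large. In particular, $\ell^c<e^\ell<d^{1/c}$ for each absolute constant $c$ that occurs. We also assume that $n$ is large in terms of $d$, since otherwise brute force takes $O_d(t)$ operations. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in the code. Put
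\begin{align*}
h&=\lceil e^{-\ell}d\rceil, & w&=e^{2\ell}dL, & a&=e^{-\ell}dL,\\
v&=e^{-3\ell}dL, & b&=e^{-7\ell}dL, & k&=\lceil e^{9\ell}\rceil,\\
N&=\lceil n^{1/\sqrt d}\rceil, & \theta&=d^{-5/4}, & \eta&=e^{-15\ell}.
\end{align*}

\begin{definition}
A set of rows $X$ is $(j,y)$-coverable by a collection $P$ of columns if some at most $j$ columns of $P$ together contain all but at most $y$ elements of $X$.
\end{definition}

We test this property greedily. The \textit{$(\gamma,y)$-peeling} of $X$ by a list $P$ repeats the following step while $|X|>y$: find the first column $A$ in $P$ with $|A\cap X|>\gamma|X|$, and replace $X$ by $X\setminus A$. If there is no such column, the peeling \textit{fails}. If it reaches $|X|\le y$, it \textit{succeeds}.

\begin{proposition}\label{pr::peeling}
Let $0<\gamma\le1$, $|X|\le w$ and $y\ge a/6$.
\begin{enumerate}
\item The $(\gamma,y)$-peeling of $X$ makes at most $4\ell/\gamma$ steps.
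\item It succeeds if $X$ is $(1/(2\gamma),y/2)$-coverable by $P$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each step multiplies $|X|$ by at most $e^{-\gamma}$, and $w/y\le6e^{3\ell}$. This gives the first claim. In the second claim, as long as the current set has more than $y$ elements, at most $1/(2\gamma)$ columns contain more than half of it. One of them allows another step.
\end{proof}

The decoder consists of five steps.

\textbf{Step 1.} Find the set $\hat D$ of all columns covered by $r$. If $|\hat D|\le d$, output $\hat D$ and stop.

\textbf{Step 2.} Choose $h$ columns one by one, each time taking a column with the most rows outside the previously chosen ones. Let $V$ be their union. Call $\bar A=A\setminus V$ the \textit{trimmed} column $A$.

\textbf{Step 3.} Draw $N$ columns independently and uniformly. List the intersections $M$ of at least one and at most $k$ of the drawn columns, trimmed. Draw a set $T$ that contains each row independently with probability $\theta$. Call $M$ \textit{accepted} if $|M\cap Z\cap T|\le2\theta b$. Start with $\hat U=\emptyset$, scan the accepted sets in the order of the list, and replace $\hat U$ by $\hat U\cup M$ whenever $|M\setminus\hat U|>v$.

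\textbf{Step 4.} For $m=1,2,4,\ldots$, while $(d+1)m<n$, perform the following round. For each $B\in\hat D$ draw a fresh uniformly random set of $(d+1)m$ columns other than $B$, and use it for the $(\ell^5/d,a)$-peeling of $\bar B\setminus\hat U$. If the peeling succeeds, delete $B$ from $\hat D$.

\textbf{Step 5.} Search for a $d$-subset of $\hat D$ with outcome $r$, and output it.

The decoder reports a failure if Step 5 finds nothing, or if a time limit $O_d(tn\log n)$ is exceeded. Any output has at most $d$ columns and outcome $r$, so it equals $D$. If $|D|<d$, the decoder stops at Step 1 by Proposition~\ref{pr::ks}. The gains in Step 2 do not increase, and therefore
\begin{equation}\label{eq::weight}
|\bar A|\le t/h\le w\quad\text{for every column }A.
\end{equation}

\section{Proof of the Main Theorem}\label{sec::proof}
Let the defectives $A_1,\ldots,A_d$ be independent uniformly random columns. They are distinct with probability $1-o(1)$, so this changes the failure probability by $o(1)$. We analyze Steps 2--5 as if they were always executed, with no time limit.

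Call a set of rows \textit{small} if it has at most $5e^{-3\ell}d^2L$ elements. This number is less than $ha/6$.

\begin{lemma}\label{lem::small}
Let $E$ be small, and let $\cS$ be any set of columns. For all but at most $h$ columns $B\in\cS$, the set $B\cap E$ is $(h,a/6)$-coverable by $\cS\setminus\{B\}$.
\end{lemma}
\begin{proof}
Among $h$ exceptions, each would have more than $a/6$ rows in $E$ that belong to none of the others. Then $|E|>ha/6$.
\end{proof}

\subsection{Classes and kernels}
The following partition is used only in the analysis. It is a variant of the spread approximation of Kupavskii and Zakharov~\cite{kz}, see also~\cite{alwz}, in which a kernel has to be only approximately contained in the members of its class.

\begin{lemma}\label{lem::classes}
The columns can be partitioned into $o(N)$ classes, and each class $\A$ can be given a set of rows $K$, its kernel, with the following properties.
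\begin{enumerate}
\item $|K\setminus\bar A|\le2\eta w$ for every $A\in\A$.
\item Let $\kappa=2d^{-0.9}L$, $\A'\subset\A$ and $|\A'|\ge2^{-\kappa}|\A|$. Then at most $d^{0.71}L$ rows outside $K$ belong to $\bar A$ for at least a fraction $1-\eta/4$ of the columns $A\in\A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma=d^{1.6}$ and $\varphi(K,A)=\eta|K|-|K\setminus\bar A|$. By~\eqref{eq::weight},
\begin{equation}\label{eq::phi}
\varphi(K,A)\le\eta w-(1-\eta)|K\setminus\bar A|.
\end{equation}
Let $\mathcal R$ be the set of columns that have no class yet. Choose a non-empty $\A\subset\mathcal R$ and a set $K$ that maximize
$$
\min_{A\in\A}\varphi(K,A)+\sigma\log|\A|.
$$
Make $\A$ a class with kernel $K$, and repeat.

Comparison with the pair $(\mathcal R,\emptyset)$ gives
$$
\varphi(K,A)\ge\sigma\log(|\mathcal R|/|\A|)\ge0\quad\text{for all }A\in\A.
$$
Together with~\eqref{eq::phi}, this proves the first property. As $\eta w\le dL$, it also gives $|\A|\ge n^{-d^{-0.6}}|\mathcal R|$. So there are at most $n^{d^{-0.6}}\ln n+1=o(N)$ classes.

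Let $H$ be the set of rows counted in the second property. By Markov's inequality, at least half of the columns $A\in\A'$ satisfy $|H\setminus\bar A|\le\eta|H|/2$. For these columns,
$$
\varphi(K\cup H,A)\ge\varphi(K,A)+\eta|H|/2.
$$
They form at least a fraction $2^{-\kappa-1}$ of $\A$, so maximality gives $\eta|H|/2\le\sigma(\kappa+1)$. Hence $|H|\le6e^{15\ell}d^{0.7}L\le d^{0.71}L$.
\end{proof}

Let $\A_i$ be the class of $A_i$, let $K_i$ be its kernel, and put
\begin{gather*}
U=\bigcup_{i}K_i,\qquad E=(U\setminus\hat U)\cup\bigcup_{i}(K_i\setminus\bar A_i),\\
Z_i=[t]\setminus\bigcup_{j\ne i}A_j,\qquad u=\Big\lfloor\frac{L}{6\log d}\Big\rfloor.
\end{gather*}
The number of sets of at most $u$ rows does not exceed
\begin{equation}\label{eq::few}
(et/u)^u\le d^{3u}\le\sqrt n.
\end{equation}
Denote by $\G$ the event that $E$ is small and that, for every $i$, the set $\hat U\cap Z_i$ is small and $|\bar A_i\cap T|\le u$. This event does not depend on the random choices of Step 4.

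\begin{lemma}\label{lem::good}
$\Pr(\G)=1-o(1)$.
\end{lemma}
\begin{proof}
The list in Step 3 has at most $N^k\le e^{kL/\sqrt d}$ sets, whereas $\theta b=e^{-7\ell}d^{-1/4}L$. By the Chernoff bounds, except with probability $N^ke^{-\theta b/3}=o(1)$, every listed $M$ with $|M\cap Z|\le b$ is accepted and every accepted $M$ has $|M\cap Z|\le4b$. Also $|\bar A_i\cap T|\le2\theta w\le u$ for all $i$ with probability $1-o(1)$. Assume that these events occur.

The set $\hat U$ is a union of at most $t/v$ accepted sets and is disjoint from $V$. So
$$
|\hat U\cap Z_i|\le|\hat U\cap Z|+|\bar A_i|\le4bt/v+w,
$$
and $\hat U\cap Z_i$ is small.

Consider the sequence formed by $A_i$ and the $N$ columns drawn in Step 3. Call its entry $A$ \textit{good} if there are between $1$ and $k$ other entries from the same class whose trimmed intersection $M$ satisfies $|M\setminus\bar A|\le b$. A class has at most $k$ entries that are not good. Otherwise we could intersect $k+1$ of them one by one, starting with at most $w\le kb$ rows and losing more than $b$ rows $k$ times. The entries are exchangeable and there are $o(N)$ classes, so $A_i$ is good with probability $1-o(1)$.

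If $A_i$ is good, then the corresponding set $M$ is accepted, and so $|M\setminus\hat U|\le v$. By Lemma~\ref{lem::classes}, $|K_i\setminus M|\le2k\eta w$. If this holds for all $i$, then $|E|\le d(v+2(k+1)\eta w)\le2dv$, and $E$ is small.
\end{proof}

\subsection{Defective columns are kept}
For a column $B$ and $X\subset B$, let $\tau_B(X)$ be the least number of columns other than $B$ whose union contains $X$. This function is monotone and subadditive. Proposition~\ref{pr::ks} gives $\tau_B(B)\ge d$.

Call $B$ \textit{ordinary} if it was not chosen in Step 2 and each of its subsets of size at most $u$ lies in another column. By~\eqref{eq::few}, all but at most $h+\sqrt n$ columns are ordinary. This count of own subsets is familiar from upper bounds on the rate, see~\cite{furedi}. For an ordinary $B$ we have $\tau_B(X)\le\lceil|X|/u\rceil$. Since $\lceil a/u\rceil\le d/\ell^4$, it follows that
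\begin{equation}\label{eq::tau}
\tau_B(X)\le j+d/\ell^4
\end{equation}
whenever $X$ is $(j,a)$-coverable by columns other than $B$. Note also that $h\le d/\ell^4$.

After $d-1$ arbitrary columns are removed from $B$, one more column may cover the rest. After $d-1$ random columns are removed, many are needed.

\begin{lemma}\label{lem::robust}
Let $B$ be ordinary, and let $W$ be the union of $d-1$ independent uniformly random columns other than $B$. Then
$$
\Pr\big(\tau_B(\bar B\setminus W)\le d/\ell^3\big)\le e^{-2d/\ell^6}.
$$
\end{lemma}
\begin{proof}
Let $s=\lfloor d/(40\ell)\rfloor$, and let $Y$ be the part of $\bar B$ out of reach of the first $d-1-s$ random columns, that is, outside their union. From $\tau_B(B)\ge d$ we get $\tau_B(Y)\ge s-h$.

Call a row \textit{dense} if it belongs to more than a fraction $10\ell/d$ of the columns other than $B$. The expected number of dense rows in $Y$ is at most $we^{-5\ell}\le a/2$. So with probability at least $1/2$ there are at most $a$ of them. In this case the set $Y'$ of non-dense rows of $Y$ has $\tau_B(Y')\ge s-2d/\ell^4$.

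Apply to $Y'$ the $(\gamma,a)$-peeling by all columns other than $B$, where $\gamma=400\ell^2/d$. Its success would give $\tau_B(Y')\le d/(100\ell)+d/\ell^4$, by Proposition~\ref{pr::peeling} and~\eqref{eq::tau}. So it fails. It ends with a non-empty set $X\subset Y'$ such that no column other than $B$ contains more than $\gamma|X|$ of its rows. Consequently,
$$
\tau_B(\bar B\setminus W)\ge\frac{|X\setminus W|}{\gamma|X|}.
$$
The last $s$ random columns cover each row of $X$ with probability at most $10\ell s/d\le1/4$. Therefore
$$
\Ex\,\tau_B(\bar B\setminus W)\ge\frac12\cdot\frac3{4\gamma}\ge\frac{2d}{\ell^3}.
$$
Replacing one random column changes $\tau_B(\bar B\setminus W)$ by at most $1$. It remains to apply McDiarmid's inequality.
\end{proof}

\begin{lemma}\label{lem::kept}
The probability that Step 4 deletes a defective column is at most $de^{-2d/\ell^6}+o(1)$.
\end{lemma}
\begin{proof}
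By symmetry, consider $B=A_1$. Fix $A_2,\ldots,A_d$ and the random choices of Step 3. Then $Z_1$ is fixed, and $\hat U$ depends on $B$ only through $\bar B\cap T$. By~\eqref{eq::few}, on the event $\G$ the set $\hat U\cap Z_1$ belongs to a fixed family of at most $\sqrt n$ small sets. Apply Lemma~\ref{lem::small} to each of them, with $\cS$ consisting of all columns. There are at most $h\sqrt n$ exceptional columns in total. Thus with probability $1-o(1)$ the column $B$ is ordinary, differs from $A_2,\ldots,A_d$, and satisfies
$$
\tau_B(B\cap\hat U\cap Z_1)\le2d/\ell^4.
$$
If such a column is deleted, then $\tau_B(\bar B\setminus\hat U)\le5d/\ell^4$ by Proposition~\ref{pr::peeling} and~\eqref{eq::tau}. It follows that $\tau_B(\bar B\cap Z_1)\le7d/\ell^4\le d/\ell^3$. Lemma~\ref{lem::robust} bounds the probability of this event.
\end{proof}

\subsection{Almost disjoint sets are rarely covered}
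Put $\beta=\ell^7/d$, and call a column $A$ \textit{light} for a set $X$ if $|A\cap X|\le\beta|X|$. The next lemma is the central part of the proof. Its second half uses intersections of random members of a family, in the manner of Alon and Frankl~\cite{af} and of dependent random choice~\cite{fs}.

\begin{lemma}\label{lem::key}
Let $J\subset[d]$, and fix classes $\A_i$, $i\in J$, with kernels $K_i$. Let $\X$ be a family of at most $n$ sets of rows, each of size greater than $a/6$ and disjoint from $V$ and from all these kernels. Suppose that
\begin{equation}\label{eq::disjoint}
|X\cap X'|\le\beta|X|\quad\text{for all distinct }X,X'\in\X.
\end{equation}
Let $q(X)$ be the probability that independent uniformly random columns $A_i\in\A_i$, $i\in J$, are all light for $X$ and that their union contains $X$. Then $\sum_{X\in\X}q(X)=O_d(1)$.
\end{lemma}
\begin{proof}
Fix an integer $\Lambda$ with $1\le\Lambda\le\lceil L\rceil$, and a set $X\in\X$ with $q(X)\ge2^{-\Lambda}$.

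\textit{Choice of subclasses.} A \textit{box} is a product of non-empty sets $\A_i'\subset\A_i$, $i\in J$, consisting of columns that are light for $X$. Let $\mu=\prod_i|\A_i'|/|\A_i|$ be its measure, and let $\rho$ be the fraction of its tuples whose union contains $X$. Put $\alpha=d^{-0.05}$ and choose a box that maximizes $\rho\mu^\alpha$. For the box of all light columns this quantity is at least $q(X)$. Hence the chosen box has $\rho>0$ and
\begin{equation}\label{eq::cost}
\mu\ge2^{-\Lambda/\alpha}.
\end{equation}

Let $p_i(x)$ be the fraction of columns $A\in\A_i'$ with $x\in\bar A$. By lightness, $\sum_{x\in X}p_i(x)\le\beta|X|$. So at least half of the rows $x\in X$ satisfy
\begin{equation}\label{eq::mult}
\sum_{i\in J}p_i(x)\le2\ell^7.
\end{equation}
We claim that for each such row there is an index $i$ with
\begin{equation}\label{eq::sure}
p_i(x)>1-\eta^2.
\end{equation}

Write $p_i=p_i(x)$ and $z=\prod_i(1-p_i)$. Split the box into smaller boxes according to the set $S=\{i:x\in A_i\}$. Let $\mu_S$ be the relative measure of a part, and let $\rho_S$ be the fraction of its tuples that cover $X$, with $\rho_S=0$ for an empty part. Then $\mu_\emptyset=z$ and $\rho_\emptyset=0$. Maximality gives $\rho_S\mu_S^\alpha\le\rho$, so
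$$
\rho=\sum_{S\ne\emptyset}\mu_S\rho_S\le\rho\sum_{S\ne\emptyset}\mu_S^{1-\alpha}.
$$
Dividing by $\rho$ and adding the term with $S=\emptyset$, we obtain
\begin{equation}\label{eq::product}
1+z^{1-\alpha}\le\prod_{i\in J}\big(p_i^{1-\alpha}+(1-p_i)^{1-\alpha}\big).
\end{equation}
For $p\in[0,1]$ we have $p^{1-\alpha}\le d^{2\alpha}\max(p,d^{-2})$ and $(1-p)^{1-\alpha}\le1-(1-\alpha)p$. Thus the $i$th factor in~\eqref{eq::product} is at most $1+4\alpha p_i\ln d+2d^{-2}$. By~\eqref{eq::mult},
$$
z\le z^{1-\alpha}\le\exp(8\alpha\ell^7\ln d+2/d)-1\le d^{-0.04}.
$$
On the other hand, convexity gives $-\ln(1-p)\le31\ell p$ for $0\le p\le1-\eta^2$. If~\eqref{eq::sure} failed for all $i$, then~\eqref{eq::mult} would give $z\ge e^{-62\ell^8}$. This exceeds $d^{-0.04}$, because $\ln d=\ell^{10}$. The claim is proved.

Assign each row of $X$ satisfying~\eqref{eq::mult} to one index satisfying~\eqref{eq::sure}. We get disjoint sets $X_i\subset X$ of total size at least $|X|/2$. Lightness gives $|X_i|\le2\beta|X|$. By~\eqref{eq::cost}, all but at most $d^{0.95}$ indices satisfy
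\begin{equation}\label{eq::cheap}
|\A_i'|\ge2^{-\Lambda d^{-0.9}}|\A_i|.
\end{equation}
The exceptional indices account for at most $2\beta d^{0.95}|X|\le|X|/4$ rows. Put $g=\lceil d^{0.8}\rceil$. Taking the largest of the remaining sets $X_i$, we find a set $I_X$ of at most $g$ indices that satisfy~\eqref{eq::cheap} and have
\begin{equation}\label{eq::share}
\sum_{i\in I_X}|X_i|\ge\frac{g|X|}{4d}.
\end{equation}

\textit{A random set that captures $X$.} Put $\nu=\lceil\eta^{-3/2}\rceil$. The following experiment does not depend on $X$. Choose a uniformly random subset $I\subset J$. For each $i\in I$ draw $\nu$ columns from $\A_i$ independently and uniformly, and let $F_i$ be their trimmed intersection with $K_i$ removed. Put $F=\bigcup_{i\in I}F_i$. Say that $F$ \textit{captures} $X$ if
$$
|F|\le8gd^{0.71}L\quad\text{and}\quad|F\cap X|\ge\frac{g|X|}{8d}.
$$

By~\eqref{eq::cheap} and the inequality $g\nu d^{-0.9}\le1/4$, with probability at least $2^{-d-\Lambda/4}$ we have $I=I_X$ and all columns drawn from $\A_i$ lie in $\A_i'$ for every $i\in I$. Condition on this event.

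A row $x\notin K_i$ now belongs to $F_i$ with probability $p_i(x)^\nu$. The second part of Lemma~\ref{lem::classes} applies to $\A_i'$, and $(1-\eta/4)^\nu\le d^{-3}$. Therefore
$$
\Ex|F_i|\le d^{0.71}L+td^{-3}\le2d^{0.71}L.
$$
A row of $X_i$ lies outside $K_i$. By~\eqref{eq::sure}, it is missing from $F_i$ with probability at most $\nu\eta^2\le1/8$. In view of~\eqref{eq::share}, Markov's inequality shows that each of the two conditions for capturing fails with probability at most $1/4$. Without the conditioning, we get
\begin{equation}\label{eq::capture}
\Pr(F\text{ captures }X)\ge2^{-d-1-\Lambda/4}.
\end{equation}

\textit{Counting.} No set $F$ captures $s=\lceil d^{0.75}\rceil$ members of $\X$. Indeed, by~\eqref{eq::disjoint} each captured set $X$ would have at least
$$
\frac{g|X|}{8d}-s\beta|X|\ge\frac{g|X|}{16d}\ge\frac{ge^{-\ell}L}{96}
$$
rows in $F$ that belong to none of the other $s-1$ sets. This contradicts $|F|\le8gd^{0.71}L$.

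By~\eqref{eq::capture}, at most $s2^{d+1+\Lambda/4}$ members of $\X$ have $q(X)\ge2^{-\Lambda}$. The members with $q(X)<1/n$ contribute at most $1$ to the sum. Hence
$$
\sum_{X\in\X}q(X)\le1+\sum_{\Lambda\ge1}2^{1-\Lambda}s2^{d+1+\Lambda/4}=O_d(1),
$$
as required.
\end{proof}

\subsection{Other columns are deleted}
Let $\xi_m$ be the number of non-defective columns that remain in $\hat D$ after round $m$ of Step 4.

\begin{lemma}\label{lem::deleted}
$\Ex(\xi_m\mathbf 1_{\G})=O_d(n/m)$.
\end{lemma}
\begin{proof}
Imagine that in round $m$ a random set is drawn for every column of the code. Let $B$ be a uniformly random column, independent of the defectives and of Step 3. We must show that with probability $O_d(1/m)$ all of the following hold: $\G$ occurs, $B$ is covered but not defective, and the peeling for $B$ fails.

Let $P$ be a uniformly random set of $m$ columns other than $B$. Independently, let $P'$ be a sequence of $m$ tuples, each consisting of $d$ independent uniformly random columns other than $B$. Completing their columns at random to $(d+1)m$ distinct ones gives a uniformly random set. So we may assume that the set drawn for $B$ contains $P$ and all columns of $P'$. Given $\cS=P\cup\{B\}$, the column $B$ is uniform in $\cS$. We exclude three events.

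\textit{The first event} is that $E$ is small but $B\cap E$ is not $(h,a/6)$-coverable by $P$. The set $E$ is independent of $(B,P)$. By Lemma~\ref{lem::small}, the probability is at most $h/(m+1)$.

For the second event, consider an auxiliary $(\beta,a/6)$-peeling of $\bar B\setminus U$. Its list consists of $P$, in the order of the matrix, followed by $A_1,\ldots,A_d$. It makes at most $j=4d/\ell^6$ steps.

\textit{The second event} is that $B$ is covered and the auxiliary peeling fails. Suppose that this happens, and let $I$ be the set of indices of the defectives that were subtracted. The peeling runs in the same way if its list is reduced to $P$ and $(A_i)_{i\in I}$. Its final set is covered by the columns $A_i$, $i\notin I$, and all of them are light for it.

Now fix $I\subset[d]$. Condition on $\cS$, on the classes of all defectives, and on $(A_i)_{i\in I}$. For each $B\in\cS$ the peeling with the reduced list is then determined. If it fails, denote its final set by $X_B$. Every other column $B'\in\cS$ is light for $X_B$, and $X_{B'}\subset B'$. So these sets satisfy the assumptions of Lemma~\ref{lem::key} with $J=[d]\setminus I$. The columns $A_i$, $i\in J$, are still independent and uniform in their classes. Averaging over $B\in\cS$ and summing over the $2^d$ sets $I$, we see that the second event has probability $O_d(1/m)$.

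For the third event, put $U_I=\bigcup_{i\notin I}K_i$. Call a tuple $(A_i')_{i\in I}$ of columns other than $B$ \textit{useful} if the set
$$
\bar B\setminus\Big(U_I\cup\bigcup_{i\in I}A_i'\Big)
$$
is $(j+h,a/3)$-coverable by $P$.

\textit{The third event} is that, for some $I\subset[d]$, the tuple $(A_i)_{i\in I}$ is useful but no tuple of $P'$ has a useful restriction to $I$. Fix $I$, $B$, $P$ and $(A_i)_{i\notin I}$. This determines the useful tuples. If they form a fraction $\rho$ of all tuples of columns other than $B$, the conditional probability for this $I$ is at most $\rho(1-\rho)^m\le1/m$. So the third event has probability at most $2^d/m$.

Assume that $\G$ occurs, that $B$ is covered but not defective, and that none of the three events occurs. Then the auxiliary peeling succeeds. Let $I$, $|I|\le j$, be the set of indices of the defectives it subtracts. The set $\bar B\setminus(U\cup\bigcup_{i\in I}A_i)$ is $(j,a/6)$-coverable by $P$. Since $K_i\subset A_i\cup E$, the tuple $(A_i)_{i\in I}$ is useful. Thus $P'$ also provides a useful tuple. As $U_I\subset U$, the set $\bar B\setminus U$ is $(2j+h,a/3)$-coverable by the columns of $P$ and $P'$.

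Finally, $\bar B\setminus\hat U\subset(\bar B\setminus U)\cup(B\cap E)$. So $\bar B\setminus\hat U$ is $(2j+2h,a/2)$-coverable by these columns. We have $2j+2h\le d/(2\ell^5)$, and by Proposition~\ref{pr::peeling} the peeling in Step 4 succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th::main}]
Steps 1--3 take $O_d(tn)$ operations, because $N^k\le n$. One peeling in round $m$ takes $O_d(tm)$ operations. This round handles at most $n$ columns if $m=1$, and at most $d+\xi_{m/2}$ columns otherwise. By Lemma~\ref{lem::deleted}, the cost of each round, multiplied by $\mathbf 1_{\G}$, has expectation $O_d(tn)$. There are at most $L$ rounds. In the last one $m=\Omega_d(n)$, and so $\Ex(\xi_m\mathbf 1_{\G})=O_d(1)$.

By Lemma~\ref{lem::good} and Markov's inequality, with probability at least $1-2^{-d}-o(1)$ Step 4 takes $O_d(tn\log n)$ operations and leaves $O_d(1)$ columns. Step 5 then takes $O_d(t)$ operations. We set the time limit accordingly. Step 5 finds $D$ unless a defective was deleted. By Lemma~\ref{lem::kept}, the probability of a failure is at most
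$$
de^{-2d/\ell^6}+2^{-d}+o(1)\le e^{-d/\ln d},
$$
since $\ell^6=(\ln d)^{0.6}$.
\end{proof}

\section{Hardness of Decoding All Outcomes}\label{sec::worst}
Finding a clique of size $k$ in a graph is complete for the parameterized class W[1]~\cite{df}. It is conjectured that no algorithm, even a randomized one, solves it in time $g(k)$ times a fixed polynomial in the size of the graph, for a computable function $g$. We call such an algorithm a fixed-parameter algorithm.

\begin{theorem}\label{th::worst}
Let $f$ be computable. Suppose that a randomized algorithm with running time $f(d)n^{O(1)}$ decodes, with probability at least $2/3$, each outcome of each $d$-union-free code with $t\le100d^2\log n$. Then the clique problem has a randomized fixed-parameter algorithm.
\end{theorem}

The proof uses isolation in the style of Valiant and Vazirani~\cite{vv} and the test of equality by an error-correcting code, as in~\cite{klm}. The parameters of the previous two sections are not used here.

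\begin{proof}
By taking $k$ copies of the vertex set, we may assume that the graph has $k\ge3$ parts and that the clique must meet all of them. Colour each edge by the pair of parts that it joins. There are $c=\binom k2$ colours. Put $d=4k^4$. Let $n=2^L$ be the least power of two that is sufficiently large in terms of $k$ and exceeds the total number of vertices and edges by at least $d$.

Suppose that a clique exists. For each colour in turn, choose $i\in[L+1]$ uniformly and keep each edge of this colour with probability $2^{-i}$. Let $x$ be the number of its edges that lie in cliques before this deletion. If $2x\le2^i<4x$, then exactly one of them is kept with probability at least $1/8$. So exactly one clique remains with probability at least $(8L+8)^{-c}$. Give each vertex a random binary word of length $10L$. With high probability any two words differ in at least $L$ positions. Assume that both events occur.

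First we build a base matrix. It has $d-c$ \textit{special} columns, one column for each remaining edge, and enough zero columns to make $n$ in total. For each special column and each colour, take $L$ rows equal to its indicator. Add one row for each position in the words and each ordered pair of distinct colours that share a part. In this row an edge of the first colour has the bit of its endpoint in the shared part. An edge of the second colour has the negation of the bit of its endpoint in that part. All other entries are zero. There are at most $dL+10k^3L\le2dL$ rows.

The set $D^*$ formed by the special columns and the edges of the clique covers all rows. Let $D\ne D^*$, $|D|\le d$, omit exactly $s$ special columns. Then it has at most $c+s$ non-special columns, and it misses at least $\max(s,1)L$ rows. This is clear for $s\ge1$. For $s=0$, either some colour is absent from $D$, or $D$ has one edge of each colour and two of these edges disagree in a shared part.

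Now replace each row by $30(d+1)$ copies. In half of the copies, change each zero of each non-special column to one independently with probability $1/(d+1)$. In the other half do the same with probability $1/(2c+1)$. The new matrix has at most $60d(d+1)L\le100d^2L$ rows.

Consider $D\ne D^*$ as above and a non-special column $B\notin D$. If $s\ge c$, then by~\eqref{eq::separate}, applied to the first half of the copies, $D$ covers $B$ with probability at most $n^{-5s}$. There are at most $2^dn^{3s}$ such pairs $(D,B)$. If $s<c$, the second half gives the bound $n^{-5(d+1)/(2c+1)}\le n^{-5(2c+1)}$, and there are at most $2^dn^{2c+1}$ pairs. A special column outside $D$ is covered with probability at most $(2/3)^{15(d+1)L}\le n^{-5(d+1)}$, and there are at most $n^{d+2}$ such pairs.

Hence, with high probability, no set $D\ne D^*$ of at most $d$ columns covers a column outside $D$. The outcome of $D^*$ is $[t]$. So the matrix is $d$-union-free, and decoding the outcome $[t]$ yields the clique. Repeat the construction $O((8L+8)^c)$ times, which is at most $g(k)n$ for a computable function $g$. Each time, run the decoder within its time bound and check its answer. A clique is found with probability at least $2/3$ if one exists, and is never reported otherwise.
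\end{proof}

\section{Conclusion}\label{sec::conclusion}
For large $d$ we have shown that one algorithm decodes all but a fraction $e^{-d/\ln d}$ of the outcomes of any near-optimal $d$-union-free code, on average over its random choices, with $O_d(tn\log n)$ operations. Decoding all outcomes of these codes in time $f(d)n^{O(1)}$ would give a randomized fixed-parameter algorithm for the clique problem.

The result is asymptotic. Our constant $d_0$ is very large, and the proof says nothing about small $d$. It would be interesting to cover small $d$, and to allow $t\le d^{c}\log n$ for an arbitrary constant $c$. It also remains open whether UFFD codes attain exactly the optimal rate of union-free codes for each fixed $d\ge2$.

\end{document}
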